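\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Oh}{\widehat\Omega}
\newcommand{\Ot}{\widetilde\Omega}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\St}{\widetilde\Sigma}
\newcommand{\Sg}{\overline\Sigma}
\newcommand{\W}{\mathcal W}

\title{Fixed support positive-definite estimation of precision matrices: the sample size needed by maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A positive definite (PD) estimator with a prescribed support can be obtained by putting both constraints into one optimization problem, or by modifying a first-stage estimator. The second route is usually recommended for its speed. We show that it can also need polynomially fewer observations than the most classical estimator of the first kind, the maximum likelihood estimator (MLE) of a Gaussian graphical model with a known graph. For well-conditioned $p\times p$ precision matrices with at most $d$ nonzero entries per row, $d$ being at least a large constant, we prove that the worst-case spectral error of the MLE, truncated at one, has order
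$\min\{1,\sqrt{(d+\log p)/n}+d\,p^{1/2-\Theta(1/\log d)}/n\}$.
If $d$ grows as a power of $p$, the MLE is therefore uniformly consistent if and only if $n\gg d\sqrt p$. It can be inconsistent on graphs of bounded degree with $n=p^{1/2-\varepsilon}$. On dense graphs it can need $p^{3/2}$ observations, far more than the estimator that ignores the graph. The cause is a bias of order $d/n$ that the graph amplifies. In contrast, an optimization-free first stage followed by linear shrinkage is minimax rate-optimal once $n\gtrsim(d+\log p)\log(np)$. We give applications to the oracle property of penalized likelihood and to inference on a single covariance.
\end{abstract}

\section{Introduction}

Many multivariate procedures require an estimate of a covariance or precision matrix that is both sparse and positive definite (PD). \citet{Choi} distinguish two ways to obtain one. An \emph{incorporating} method imposes sparsity and PDness in a single optimization problem \citep{LamFan,Rothman12,Xue}. A \emph{separated} method first estimates the matrix and then makes it PD without changing its support. They show that linear shrinkage performs the second step at almost no cost, and their simulations find similar risks for the two approaches.

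We ask whether the two approaches really are statistically comparable. The setting most favorable to optimization has Gaussian data, a well-conditioned precision matrix $\Omega$, and a support graph $G$ that is known. Nothing has to be selected or tuned, and the natural incorporating method is the MLE of \citet{Dempster},
\begin{equation}\label{mle}
\Oh=\arg\min\big\{\tr(SK)-\log\det K:\ K\succ0,\ K\text{ is supported on }G\big\},
\end{equation}
where $S$ is the sample covariance matrix. This is also the oracle that selection methods try to reproduce. Let
\[
\mathcal R(n,p,d)=\sup_{G,\Omega}\ \E\min\{1,\|\Oh-\Omega\|_2\},
\]
where $G$ allows at most $d$ nonzero entries per row and the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$. Our main result, Theorem \ref{thm:main}, bounds this risk from both sides. For $p^\alpha\le d\le p$ with any fixed $\alpha>0$, and $p$ large, it gives
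\begin{equation}\label{rate}
\mathcal R(n,p,d)\asymp\min\Big\{1,\ \sqrt{\frac dn}+\frac{d\sqrt p}{n}\Big\}.
\end{equation}

The result has three consequences. First, $n\gg d\sqrt p$ observations always suffice. The earlier guarantees known to us under eigenvalue assumptions alone require $n$ to exceed the number of edges, which can be of order $dp$. Second, the factor $\sqrt p$ is real. For every $\varepsilon>0$ there are graphs of bounded degree, with edge weights bounded away from zero, on which the MLE is inconsistent for $n=p^{1/2-\varepsilon}$. A separated estimator is consistent there with a polylogarithmic sample size. Third, correct information can hurt. For $d=p$ and $p\ll n\ll p^{3/2}$, the unrestricted MLE $S^{-1}$ is consistent, but imposing the true zeros can make the MLE inconsistent.

Section 2 reviews earlier work. Sections 3 and 4 prove the upper and lower bounds. Section 5 contains two applications, Section 6 constructs the separated estimator, and Section 7 discusses what remains open.

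\medskip\noindent{\bf Notations:}
The $n\times p$ matrix $X$ has independent $N(0,\Sigma)$ rows, $S=X^\top X/n$ and $\Omega=\Sigma^{-1}$. We write $\|\cdot\|_2$ for the spectral or Euclidean norm and $\|\cdot\|_{\rm F}$ for the unscaled Frobenius norm. Norms of linear maps between matrix spaces refer to $\|\cdot\|_{\rm F}$. The set $N_i$ consists of vertex $i$ and its neighbors. We call $G$ \emph{$d$-sparse} if $|N_i|\le d$ for all $i$, where $2\le d\le p$. The map $P_G$ sets to zero the entries $(i,j)$ with $j\notin N_i$, and $P_G^\perp={\rm id}-P_G$. The symmetric matrices fixed by $P_G$ form the space $\mathcal S_G$, and $\mathcal C(G,\kappa)$ consists of those with spectrum in $[1/\kappa,\kappa]$. If the MLE does not exist, its error is $+\infty$. Positive constants $c,C$ depend only on $\kappa$ and on their subscripts.

\section{Fixed support estimators and PDness}

\subsection{Incorporating PDness through the likelihood}

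The estimator \eqref{mle} is the unique PD solution in $\mathcal S_G$ of
\begin{equation}\label{score}
P_G(\Oh^{-1})=P_GS .
\end{equation}
It exists almost surely when $n\ge d$ \citep{Gross}, so the failure shown below is not a failure of existence.

Spectral error bounds for such estimators come from two arguments. One passes through the Frobenius norm and gives errors of order $\sqrt{s\log p/n}$, where $s$ is the total number of edges \citep{Rothman08,LamFan}. The other works entrywise and assumes control of the $\ell_\infty$ operator norm of the inverse Fisher information \citep{Ravikumar,FXZ}. Our lower bound shows that polylogarithmic sample sizes are impossible without some assumption beyond sparsity and conditioning.

The closest negative result that we know is due to \citet{Soloff}, who show that the MLE under sign constraints on $\Omega$ is suboptimal in spectral norm. Their model has full dimension, whereas ours is a regular exponential family with as few as $O(p)$ parameters. For Kronecker product models, the MLE is accurate at nearly optimal sample sizes \citep{Franks,HeCheng}.

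\subsection{Adding PDness in a separate step}

One of the fixed support PD (FSPD) modifications of \citet{Choi}, also found in \citet{CRZ}, is
$\Phi(K)=K+(\epsilon-\gamma_1(K))_+I$, where $\gamma_1$ is the smallest eigenvalue. If $0<\epsilon\le\gamma_1(\Omega)$, Weyl's inequality gives
\begin{equation}\label{fspd}
\|\Phi(K)-\Omega\|_2\le2\|K-\Omega\|_2 .
\end{equation}
We will see that the corresponding stability constant for solving \eqref{score} can be of order $\sqrt p$. This constant does not affect the fluctuation of the estimator, but it does multiply the bias.

\section{An upper bound for the MLE}

\subsection{Localization}

Let $G$ be $d$-sparse and $\Omega\in\mathcal C(G,\kappa)$. Fix $0<r\le1/(2\kappa)$ and $t\in[0,1]$, put $S_t=\Sigma+t(S-\Sigma)$, and define
\[
\Ot=\arg\min\big\{\tr(S_tK)-\log\det K:\ K\in\mathcal S_G,\ \|K-\Omega\|_2\le r\big\}.
\]
We take $t=1$ except in one continuity argument. The feasible set lies in $\mathcal C(G,2\kappa)$, where the criterion is $(2\kappa)^{-2}$-strongly convex. Hence $\Ot$ is a $4\kappa^2$-Lipschitz function of $P_GS$. An interior minimizer is a global one, so for $t=1$
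\begin{equation}\label{trunc}
\min\{r,\|\Oh-\Omega\|_2\}=\|\Ot-\Omega\|_2 .
\end{equation}
We split the error into a bias $\Delta$ and a fluctuation $\xi$, writing
\[
\Ob=\E\Ot,\qquad \Delta=\Ob-\Omega,\qquad \xi=\Ot-\Ob,\qquad \St=\Ot^{-1},\qquad\Sg=\Ob^{-1}.
\]
Treating the two separately follows the analysis of smooth functions of $S$ by \citet{Kolt}.

\subsection{The fluctuation}

The following consequence of the Maurey--Pisier inequality turns a Euclidean Lipschitz bound into a bound in any seminorm.

\begin{lemma}\label{lem:MP}
Let $g$ be a standard Gaussian vector. Let $f$ be a locally Lipschitz map into a Euclidean space $\mathcal V$, with $f(g)$ integrable and $\|Df(g)\|\le\Lambda(g)$ almost surely. If $W$ is standard Gaussian in $\mathcal V$, then for every seminorm $\nu$ and $k\ge1$,
\[
\|\nu(f(g)-\E f(g))\|_{L^k}\le\tfrac\pi2\|\Lambda(g)\|_{L^k}\|\nu(W)\|_{L^k}.
\]
\end{lemma}
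\begin{proof}
By \citet[Theorem 2.2]{Pisier}, the left side is at most $\frac\pi2\|\nu(Df(g)g')\|_{L^k}$, where $g'$ is an independent copy of $g$. Given $g$, the Gaussian vector $Df(g)g'$ has covariance at most $\Lambda(g)^2I$. Adding a suitable independent centered Gaussian vector gives the law of $\Lambda(g)W$. Now apply Jensen's inequality.
\end{proof}

A symmetric matrix with independent $N(0,v_{ij})$ entries has expected norm at most a constant times $\max_i(\sum_jv_{ij})^{1/2}+\max_{ij}(v_{ij}\log p)^{1/2}$ \citep{BvH}. For $\mathcal V=\mathcal S_G$, Gaussian concentration and a direct computation therefore give
\begin{equation}\label{W}
\big\|\|W\|_2\big\|_{L^k}\le C\sqrt{d+\log p+k},\qquad
\E\|(Wu)_U\|_2^2\le\sum_j|N_j\cap U|\,u_j^2
\end{equation}
for all vectors $u$ and vertex sets $U$. For $A\succ0$, let $\mathcal H_A$ be the map $M\mapsto P_G(AMA)$ on $\mathcal S_G$.

\begin{lemma}\label{lem:fluct}
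Let $n\ge d+\log p$ and let $\nu$ be a seminorm on $\mathcal S_G$. With constants independent of $r$ and $t$, the following hold.
\begin{enumerate}
\item[(a)] $\|\nu(\xi)\|_{L^k}\le Cn^{-1/2}\|\nu(W)\|_{L^k}$ for $1\le k\le n$.
\item[(b)] $\PP(\|\xi\|_2\ge\varepsilon)\le e^{-c_\varepsilon n}$ if $n\ge C_\varepsilon(d+\log p)$.
\item[(c)] If $t=1$ and the fixed matrix $\Sigma_0$ has spectrum in $[1/\kappa,\kappa]$, then
\[
\big\|\nu\big(\xi+\mathcal H_{\Sigma_0}^{-1}P_G(S-\Sigma)\big)\big\|_{L^2}\le C\eta\, n^{-1/2}\|\nu(W)\|_{L^2},
\]
where $\eta=\big\|\|\St-\Sigma_0\|_2\big\|_{L^4}+\PP(\|\Ot-\Omega\|_2=r)^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_{N_i}$ consist of the columns of $X$ in $N_i$. Considering one row at a time shows that $\|P_G(Y^\top X)\|_{\rm F}\le\max_i\|X_{N_i}\|_2\|Y\|_{\rm F}$. Thus $P_GS$, as a function of the standard Gaussian matrix $X\Sigma^{-1/2}$, has derivative of norm at most $\Lambda=Cn^{-1}\max_i\|X_{N_i}\|_2$. Each $\|X_{N_i}\|_2$ has mean at most $C(\sqrt n+\sqrt d)$ and sub-Gaussian deviations. So $\|\Lambda\|_{L^k}\le Cn^{-1/2}$ for $k\le4n$, and Lemma \ref{lem:MP} gives (a). Part (b) follows from (a), \eqref{W} and Markov's inequality with $k=c_\varepsilon n$.

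Where the constraint is inactive, differentiating \eqref{score} shows that the derivative of $\Ot$ in $P_GS$ is $-\mathcal H_{\St}^{-1}$. This is within $C\|\St-\Sigma_0\|_2$ of $-\mathcal H_{\Sigma_0}^{-1}$. The centered matrix in (c) therefore has derivative at most
$C\Lambda\,(\|\St-\Sigma_0\|_2+1\{\|\Ot-\Omega\|_2=r\})$.
Apply Lemma \ref{lem:MP} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The bias}

Put
\[
Z=\Sigma-\Sg,\qquad F=\E[\xi\St\xi],\qquad J=\Sg F\Sg .
\]

\begin{lemma}\label{lem:gap}
Suppose that $n\ge C_r(d+\log p)$ and $\|\Delta\|_2\le r/2$. Then $\|J\|_2\le Cd/n$, and $P_GZ=P_GJ+R_0$ with $\|R_0\|_{\rm F}\le n^{-2}$.
\end{lemma}
\begin{proof}
We have $0\preceq F\preceq2\kappa\E\xi^2\preceq C(d/n)I$ by Lemma \ref{lem:fluct}(a) and \eqref{W}. Taking expectations in $\St=\Sg-\Sg\xi\Sg+\Sg\xi\St\xi\Sg$ gives $\E\St=\Sg+J$. Hence $R_0=\E P_G(S_t-\St)$. The integrand vanishes when $\|\xi\|_2<r/2$, because the constraint is then inactive. Since $\E\|S_t-\St\|_{\rm F}^2\le Cp^2$, Lemma \ref{lem:fluct}(b) gives $\|R_0\|_{\rm F}\le Cpe^{-c_rn}\le n^{-2}$.
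\end{proof}

Let ${\rm vol}(s)$ be the largest number of vertices in a ball of radius $s$ in $G$. Define
\[
a(G)=\sum_{s\ge0}\theta^s\min\{p,\ d\,{\rm vol}(s+1)\}^{1/2},\qquad\theta=1-(2\kappa)^{-4}.
\]
The next proof uses the locality of matrix polynomials, as in \citet{DMS}.

\begin{lemma}\label{lem:stab}
If $K_1,K_2\in\mathcal C(G,2\kappa)$ and $P_G(K_1^{-1}-K_2^{-1})=P_GA$, then $\|K_2-K_1\|_2\le Ca(G)\|A\|_2$.
\end{lemma}
\begin{proof}
Let $Y=K_1^{-1}-K_2^{-1}$. The map $\mathcal T(M)=M-(2\kappa)^{-2}K_1MK_2$ has norm at most $\theta$. Since $K_1YK_2=K_2-K_1\in\mathcal S_G$, we have $Y=P_GA+P_G^\perp\mathcal TY$. Therefore
\[
K_2-K_1=\sum_{s\ge0}M_s,\qquad M_s=P_G\big(K_1[(P_G^\perp\mathcal T)^sP_GA]K_2\big).
\]
The map $A\mapsto M_s$ has norm at most $C\theta^s$, so $\|M_s\|_2\le C\theta^s\sqrt p\,\|A\|_2$. Moreover, row $i$ of $M_s$ depends only on the rows of $A$ within distance $s+1$ of $i$. Its length is thus at most $h=C\theta^s\,{\rm vol}(s+1)^{1/2}\|A\|_2$. It follows that $\|M_su\|_2^2\le h^2\sum_i\|u_{N_i}\|_2^2\le dh^2\|u\|_2^2$. Sum the smaller of the two bounds over $s$.
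\end{proof}

\subsection{The convergence rate}

\begin{theorem}\label{thm:upper}
For every $d$-sparse $G$ and every $\Omega\in\mathcal C(G,\kappa)$,
\[
\E\min\{1,\|\Oh-\Omega\|_2\}\le C\Big\{\sqrt{\frac{d+\log p}{n}}+\frac{d\,a(G)}{n}\Big\},
\qquad a(G)\le Cp^{1/2-c/\log d}.
\]
\end{theorem}
\begin{proof}
The bias $\Delta$ is continuous in $t$ and vanishes at $t=0$. Suppose that $n\ge C_r(\log p+d\,a(G))$. Whenever $\|\Delta\|_2\le r/2$, Lemmas \ref{lem:gap} and \ref{lem:stab} improve this to
\begin{equation}\label{bias}
\|\Delta\|_2\le Cd\,a(G)/n\le r/4 .
\end{equation}
By continuity, \eqref{bias} holds at $t=1$. Take $r=1/(2\kappa)$ and combine \eqref{trunc}, \eqref{bias} and Lemma \ref{lem:fluct}(a). For smaller $n$ the risk bound is trivial.

Finally, ${\rm vol}(s)\le d^s$, and $\min\{p,d^{s+2}\}^{1/2}\le p^{1/2-x}d^{x(s+2)}$ for $0\le x\le1/2$. Choose $x$ so that $d^x=\theta^{-1/2}$ and sum the geometric series.
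\end{proof}

On lattices of fixed dimension and range, $a(G)$ is bounded and the error is $O(\sqrt{\log p/n})$. A bad support of bounded degree must have balls that grow exponentially.

\section{A support that amplifies the bias}

We construct a graph that contains a tree of nonadjacent pairs of vertices. Nuisance parameters bias the fitted covariance of each leaf pair by about $d/n$, in the manner of \citet{NS}. Each step toward the root multiplies this bias by about $\sqrt d$. The gain comes from a familiar property of Schur multipliers \citep[see][]{DD}: deleting the negative entries of a $q\times q$ Hadamard matrix can raise its norm from $\sqrt q$ to about $q/2$.

Until Theorem \ref{thm:lower}, the constants in $C$ and $O(\cdot)$ are absolute, because we apply Section 3 with $\kappa=2$. Fix a sufficiently small $\rho>0$, and set $r=\rho^7$ and $\lambda=\lceil\rho^{-14}\rceil$.

\subsection{The construction}

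Let $q\ge\rho^{-22}$ be a power of $4$ and let $L\ge2$. Let $q_1\le q$ be a power of $4$, possibly $1$, and put $q_2=\dots=q_L=q$. If $q_l=4^k$, put
\[
Q_l=\mathbb Z_4^k,\qquad H^{(l)}=({\bf 1}{\bf 1}^\top-2I_4)^{\otimes k}.
\]
This matrix is indexed by $Q_l$ and is invariant under translations. It is symmetric, has entries $\pm1$ and row sums $\sqrt{q_l}$, and its square is $q_lI$. Let $\W_l=Q_1\times\dots\times Q_l$ be the set of words of length $l$, with $\W_0=\{\emptyset\}$. Write $m_l=|\W_l|$ and $m=m_L$.

For $w\in\W_l$, $0\le l\le L$, take vertices $a_w,b_w$ of \emph{height} $2l$. If $l\ge1$, also take $a'_w,b'_w$ of height $2l-1$. If $l=L$, also take $c_w$ of height $2L+1$. These vertices form the \emph{core} $\mathsf C$, and $|\mathsf C|\le9m$. The symmetric matrix $T$ has the following nonzero entries, for $w\in\W_{l-1}$, $x,y\in Q_l$ and $v\in\W_L$:
\[
T(a_w,a'_{wx})=T(b_w,b'_{wx})=q_l^{-1/2},\qquad T(a'_{wx},a_{wx})=1,
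\]
\[
T(b'_{wx},b_{wy})=q_l^{-1/2}H^{(l)}_{xy},\qquad T(a_v,c_v)=T(b_v,c_v)=1 .
\]
It links consecutive heights by blocks of norm at most $\sqrt2$, so $\|T\|_2\le3$. The graph $G$ has the edges of $T$ and two further families.
\begin{itemize}
\item \emph{Mask edges.} Join $a'_{wx}$ to $b'_{wy}$ whenever $H^{(l)}_{xy}=-1$.
\item \emph{Auxiliary edges.} For each $w\in\W_{L-1}$, add $D=\lambda q$ new vertices of height $2L+1$. Join each of them to all of $B_w=\{a_{wx},b_{wx}:x\in Q_L\}$.
\end{itemize}
The new vertices form a set $\mathsf A$ of size $\lambda m$, on which we extend $T$ by zero. The graph is $2D$-sparse and has at most $2\lambda m$ vertices. Let $A_0$ be the adjacency matrix of the mask and auxiliary edges, and put
\[
\Omega_0=I-\rho T,\qquad\Sigma_0=\Omega_0^{-1},\qquad\Omega=\Omega_0+\frac r{2D}A_0 .
\]
The true precision matrix is $\Omega$. Its support is exactly $G$, and $\|\Omega-I\|_2\le4\rho$. The matrices $\Omega$, $\Ot$ and $\Ob$ all lie within $2r$ of $\Omega_0$.

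Translating the letters of the words preserves $G$ and $\Omega$, and hence preserves $\Ob$. So
\[
z_l=Z(a_w,b_w)
\]
is the same for all $w\in\W_l$. Let $E_l$ be the adjacency matrix of the pairs $\{a_w,b_w\}$, $w\in\W_l$. None of these pairs is an edge of $G$. The functional
\[
\phi_l(Y)=m_l^{-1/2}\sum_{w\in\W_l}Y(a_w,b_w)
\]
has norm one, and $\phi_l(Z)=\sqrt{m_l}\,z_l$.

\subsection{The gain of one stage}

For $0\le l\le L-2$, let $U$ be the set of vertices of height at most $2l+2$. Let $G'$ be the graph induced on $U$, with the pairs of $E_{l+1}$ added as edges. For $l=L-1$, let $U$ contain all vertices and let $G'=G$. In both cases put $K_1=(\Sigma_{UU})^{-1}$ and $K_2=(\Sg_{UU})^{-1}$, and define a map on $U\times U$ matrices by
\[
\mathcal D_l(Y)=P_{G'}Y+P_{G'}^\perp(K_1YK_2).
\]

\begin{lemma}\label{lem:gain}
The map $\mathcal D_l$ is invertible, $\|\mathcal D_l^{-1}\|\le2$, and
\[
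\phi_l(\mathcal D_l^{-1}E_{l+1})\ge\tfrac13\rho^4\sqrt{m_{l+1}} .
\]
If $Y$ is supported on rows and columns of height $2l+2$, then $|\phi_l(\mathcal D_l^{-1}Y)|\le C\rho^4\|Y\|_{\rm F}$.
\end{lemma}
\begin{proof}
Both $K_1$ and $K_2$ are within $O(r)$ of the Schur complement
\[
K_0=((\Sigma_0)_{UU})^{-1}=I-\rho T_{UU}-\rho^2\Gamma .
\]
Here $\|\Gamma\|_2\le C$, and $\Gamma$ is supported on rows and columns of height $2l+2$. (It is zero if $l=L-1$.) Thus $\mathcal D_l={\rm id}+O(\rho)$. Up to an error of norm $O(\rho^7)$, its inverse is
\[
\sum_{s\ge0}(P_{G'}^\perp\mathcal T_0)^s,\qquad\mathcal T_0(Y)=Y-K_0YK_0 .
\]
Writing $T$ for $T_{UU}$, we have $\mathcal T_0(Y)=\rho TY+\rho YT-\rho^2TYT$ plus terms containing $\rho^2\Gamma$. Expand the series in $\rho$, treating $\Gamma$ as fixed. The terms of degree at least five have total norm $O(\rho^5)$. Moving both indices from height $2l+2$ to height $2l$ takes four factors $\rho T$, so the terms of degree below four contribute nothing to $\phi_l$. This proves the last claim.

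In a contributing term of degree four, every factor is a $T$ that lowers a height. Measure heights from $2l$. Such terms correspond to lattice paths from $(2,2)$ to $(0,0)$, in which the steps $(-1,0)$ and $(0,-1)$ have weight $1$ and the step $(-1,-1)$ has weight $-1$. To end at $(a_w,b_w)$, the row index must stay among the vertices $a,a'$ and the column index among the vertices $b,b'$. After each step, the only such entries that $P_{G'}^\perp$ can delete are the mask edges, at $(1,1)$.

The paths that avoid $(1,1)$ therefore all give the same entry, up to sign. Two have weight $1$ and two have weight $-1$, so they cancel. The paths through $(1,1)$ have total weight $(1+1-1)^2=1$. Starting from $E_{l+1}$, they produce $q_{l+1}^{-1/2}H^{(l+1)}_{xy}$ at $(a'_{wx},b'_{wy})$. The mask deletes the negative entries and leaves $q_{l+1}(q_{l+1}+\sqrt{q_{l+1}})/2$ positive ones. The remaining steps add these and divide by $q_{l+1}$. So the coefficient of $\rho^4$ at $(a_w,b_w)$ is $(\sqrt{q_{l+1}}+1)/2$. Since $\|E_{l+1}\|_{\rm F}=\sqrt{2m_{l+1}}$, we obtain
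\[
\phi_l(\mathcal D_l^{-1}E_{l+1})=\sqrt{m_{l+1}}\,\big\{\tfrac12(1+q_{l+1}^{-1/2})\rho^4+O(\rho^5)\big\}.\qedhere
\]
\end{proof}

\subsection{From the leaves to the root}

In this subsection we assume the hypotheses of Lemma \ref{lem:gap}, with $d=2D$ and $C_r$ large. Put $\beta=D/n$, so that $\|J\|_2\le C\beta$.

\begin{lemma}\label{lem:leaf}
We have $z_{L-1}\ge\rho^6\beta\sqrt q/8$.
\end{lemma}
\begin{proof}
Let $F_0$ have the diagonal blocks $\beta((\Sigma_0)_{B_wB_w})^{-1}$, $w\in\W_{L-1}$, and be zero elsewhere. We first show that
\begin{equation}\label{F}
\|F-F_0\|_{\rm F}\le Cr\beta\sqrt m .
\end{equation}
For a random matrix $M$, write $[M]=\|\E M^\top M\|_2^{1/2}$. By Cauchy--Schwarz, $\|\E M^\top AM'\|_2\le h[M][M']$ for any random $A$ with $\|A\|_2\le h$. A core vertex has $|N_j\cap\mathsf C|\le3q$, and an auxiliary vertex has $|N_j|\le3q$. So Lemma \ref{lem:fluct}(a) and \eqref{W} give
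\[
[\xi]\le C\sqrt\beta,\qquad[\xi_{\mathsf{CC}}]+[\xi_{\cdot\mathsf A}]\le C\sqrt{\beta/\lambda}.
\]
Hence $\|F_{\mathsf{AA}}\|_2\le C\beta/\lambda$ and $\|F_{\mathsf{AC}}\|_2\le C\beta/\sqrt\lambda$. These blocks have rank at most $\lambda m$ and $9m$, respectively. Both therefore have Frobenius norm at most $C\beta\sqrt{m/\lambda}\le Cr\beta\sqrt m$.

Let $\zeta$ be the $\mathsf{AC}$ block of $-\mathcal H_{\Sigma_0}^{-1}P_G(S-\Sigma)$. In Lemma \ref{lem:fluct}(c) we have $\eta\le Cr$, by part (b) and $\|\Delta\|_2\le r/2$. Thus $[\xi_{\mathsf{AC}}-\zeta]\le Cr\sqrt\beta$. Also $\St_{\mathsf{AA}}=I+O(r)$, and so
\[
\|F_{\mathsf{CC}}-\E\zeta^\top\zeta\|_2\le Cr\beta .
\]
The matrix $\Sigma_0$ is block diagonal and equals the identity on $\mathsf A$. For an auxiliary vertex $v$ attached to $B=B_w$, row $v$ of $\zeta$ is therefore $-(S-\Sigma)_{vB}((\Sigma_0)_{BB})^{-1}$ on $B$ and zero elsewhere. The covariance matrix of $S_{Bv}$ is
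\[
n^{-1}(\sigma_{vv}\Sigma_{BB}+\Sigma_{Bv}\Sigma_{vB})=n^{-1}\{(\Sigma_0)_{BB}+O(r)\}.
\]
Summing over $v$ gives $\|\E\zeta^\top\zeta-(F_0)_{\mathsf{CC}}\|_2\le Cr\beta$. As $|\mathsf C|\le9m$, this proves \eqref{F}.

Next, $T_{BB}=0$ and $(T^2)_{BB}=2I+(E_L)_{BB}$. Hence
\[
((\Sigma_0)_{BB})^{-1}=(1-2\rho^2)I-\rho^2(E_L)_{BB}+O(\rho^3).
\]
So $-P_G^\perp F_0=\beta\rho^2E_L+Y_1$, where $Y_1$ is supported at height $2L$ and $\|Y_1\|_{\rm F}\le C\rho^3\beta\sqrt m$.

We have $P_G(Z-J)=R_0$ and $\Omega(Z-J)\Ob=\Delta-\Omega\Sg F$, with $\Delta\in\mathcal S_G$ and $\Omega\Sg=I+O(r)$. Together with \eqref{F}, this gives
\[
\mathcal D_{L-1}(Z-J)=R_0-P_G^\perp(\Omega\Sg F)=\beta\rho^2E_L+Y_1+Y_2,\qquad\|Y_2\|_{\rm F}\le C\rho^7\beta\sqrt m .
\]
Lemma \ref{lem:gain} now yields $\phi_{L-1}(Z-J)\ge\beta\sqrt m\,(\rho^6/3-C\rho^7)$. Dividing by $\sqrt{m_{L-1}}$, we get $z_{L-1}\ge\beta(\rho^6\sqrt q/4-C)$. The claim follows because $\rho^6\sqrt q\ge\rho^{-5}$.
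\end{proof}

\begin{lemma}\label{lem:root}
We have $z_0\ge(\rho^6/8)^L\beta\sqrt m$.
\end{lemma}
\begin{proof}
Let $l\le L-2$. Each component of $G$ outside $U$ is attached to $U$ only through a single pair of $E_{l+1}$. The Schur complements $K_1$ and $K_2$ therefore belong to $\mathcal S_{G'}$. Since $K_1Z_{UU}K_2=K_2-K_1$, Lemma \ref{lem:gap} gives
\[
\mathcal D_l(Z_{UU})=P_{G'}Z_{UU}=z_{l+1}E_{l+1}+(P_GJ+R_0)_{UU}.
\]
The last term has Frobenius norm at most $C\beta\sqrt{m_{l+1}}$, because $|U|\le8m_{l+1}$. If $z_{l+1}\ge\rho^{-5}\beta/8$, Lemma \ref{lem:gain} implies
\[
z_l\ge\sqrt{q_{l+1}}\,\big(\tfrac13\rho^4z_{l+1}-C\beta\big)\ge\tfrac16\rho^4\sqrt{q_{l+1}}\,z_{l+1}.
\]
The condition holds for $z_{L-1}$ by Lemma \ref{lem:leaf}. It passes to each $z_l$ with $l\ge1$, since $\rho^4\sqrt q\ge6$. Multiply these inequalities and use Lemma \ref{lem:leaf} once more.
\end{proof}

\subsection{The worst-case risk}

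\begin{theorem}\label{thm:lower}
For each $\kappa>1$ there is a $d_0$ with the following property. If $d_0\le d\le p$, there are a $d$-sparse $G$ and an $\Omega\in\mathcal C(G,\kappa)$, with $|\omega_{ij}|\ge c/d$ on every edge, such that for all $n\ge C(d+\log p)$,
\[
\E\min\{1,\|\Oh-\Omega\|_2\}\ge c\min\Big\{1,\ \frac{d\,p^{1/2-C/\log d}}{n}\Big\}.
\]
If also $n\le d\,p^{1/2-C/\log d}$, then $\PP(\|\Oh-\Omega\|_2\ge c)\ge1-e^{-cn}$.
\end{theorem}
\begin{proof}
Take $\rho$ so small that also $4\rho\le1-1/\kappa$. Let $q$ and $m$ be the largest powers of $4$ with $2\lambda q\le d$ and $2\lambda m\le p$. Write $m=q_1q^{L-1}$ with $1\le q_1<q$. For large $d_0$ we have $q\ge\max\{\rho^{-22},\sqrt d\}$, so
\[
2\le L\le3\log p/\log d,\qquad\beta\sqrt m\ge c\,d\sqrt p/n .
\]
Pad the construction to $p$ vertices with isolated variables of unit variance. The MLE splits over components, so these can be ignored.

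Either $\|\Delta\|_2>r/2$, or Lemma \ref{lem:root} applies. In the second case, $Z=\Sigma\Delta\Sg$ gives $z_0\le C\|\Delta\|_2$. In both cases,
\[
\|\Delta\|_2\ge c\min\{1,\ d\,p^{1/2-C/\log d}/n\}.
\]
The first claim follows from \eqref{trunc} and Jensen's inequality. The second follows from \eqref{trunc} and Lemma \ref{lem:fluct}(b).
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
Put $\psi(x)=\min\{1,\sqrt{(d+\log p)/n}+d\,p^{1/2-x/\log d}/n\}$. For every $\kappa>1$, $d_0\le d\le p$ and $n\ge1$,
\[
c\,\psi(C)\le\mathcal R(n,p,d)\le C\,\psi(c).
\]
In particular, if $d\ge p^\alpha$, then \eqref{rate} holds with constants depending on $\kappa$ and $\alpha$.
\end{theorem}
\begin{proof}
By Theorems \ref{thm:upper} and \ref{thm:lower}, it suffices to show $\mathcal R\ge c\min\{1,\sqrt{(d+\log p)/n}\}$, which also covers $n<C(d+\log p)$. Take $\Omega=I$, and let $G$ be a clique on $\{1,\dots,d\}$ together with isolated vertices. Then $\Oh^{-1}=P_GS$ whenever the MLE exists. The norm $\|P_GS-I\|_2$ is at least $(\sum_{j=2}^ds_{1j}^2)^{1/2}$ and at least $\max_i|s_{ii}-1|$. By standard chi-squared bounds, it exceeds $c\min\{1,\sqrt{(d+\log p)/n}\}$ with probability at least $c$. Finally, $\|\Oh-I\|_2\ge\frac12\min\{1,\|\Oh^{-1}-I\|_2\}$.
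\end{proof}

\section{Two applications}

\subsection{The oracle property of penalized likelihood}

Folded concave penalties are designed to return \eqref{mle} without knowing $G$ \citep{FXZ}. Consider
\begin{equation}\label{pen}
\tr(SK)-\log\det K+\sum_{i\ne j}{\rm pen}_n(|k_{ij}|),
\end{equation}
where ${\rm pen}_n$ is constant on $[t_n,\infty)$ and $t_n\to0$. This includes SCAD and MCP with vanishing tuning parameters.

\begin{corollary}
For every $\varepsilon\in(0,1/2)$ and $\kappa>1$ there are constants $d$ and $c_0>0$, and $d$-sparse models $\Omega\in\mathcal C(G,\kappa)$ with edge weights at least $2c_0$ in magnitude, with the following property. If $p\to\infty$ and $\log p\ll n\le p^{1/2-\varepsilon}$, then with probability tending to one every stationary point $K$ of \eqref{pen} either has a false edge or satisfies $\|K-\Omega\|_2\ge c_0$.
\end{corollary}
\begin{proof}
Use Theorem \ref{thm:lower} with $C/\log d\le\varepsilon$, and take $c_0$ small. Suppose that $K\in\mathcal S_G$ is stationary and $\|K-\Omega\|_2<c_0$. For large $n$, its entries on the edges exceed $t_n$ in magnitude. Stationarity in those entries and on the diagonal is then equation \eqref{score}. So $K=\Oh$, and this has vanishing probability by Theorem \ref{thm:lower}.
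\end{proof}

These models are easy for a separated method. The CLIME estimator of \citet{CLL} has entrywise error $O_P(\sqrt{\log p/n})$ on them, so thresholding it recovers $G$. By \eqref{fspd}, its FSPD modification is PD, has the correct support, and has spectral error $O_P(\sqrt{\log p/n})$. Refitting the selected graph by likelihood destroys this consistency.

\subsection{Inference on a single covariance}

Wald intervals rely on a linear expansion of the MLE. In the worst case, that expansion needs the square of the sample size required for consistency.

\begin{corollary}
\begin{enumerate}
\item[(a)] If $n\gg d^2p$, then uniformly over $d$-sparse $G$, $\Omega\in\mathcal C(G,\kappa)$ and fixed unit vectors $u,v$,
\[
u^\top(\Oh-\Omega)v=-u^\top\{\mathcal H_\Sigma^{-1}P_G(S-\Sigma)\}v+o_P(n^{-1/2}).
\]
\item[(b)] If $p^\alpha\le d\le p$ and $d\sqrt p\ll n\ll d^2p$, then in the model of Theorem \ref{thm:lower}, $\sqrt n\,(\Oh^{-1}-\Sigma)(a_\emptyset,b_\emptyset)\to-\infty$ in probability.
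\end{enumerate}
\end{corollary}
\begin{proof}
In both cases \eqref{bias} holds, and $\Oh=\Ot$ with probability tending to one. In (a), \eqref{bias} gives $\|\Delta\|_2=o(n^{-1/2})$. Apply Lemma \ref{lem:fluct}(c) with $\Sigma_0=\Sigma$ and $\nu(M)=|u^\top Mv|$, noting that $\eta\to0$. In (b), Lemma \ref{lem:root} gives
\[
(\Sigma-\E\St)(a_\emptyset,b_\emptyset)\ge z_0-\|J\|_2\ge c_\alpha d\sqrt p/n\gg n^{-1/2}.
\]
This entry of $\St$ is a $C$-Lipschitz function of $P_GS$, so its variance is $O(1/n)$ by Lemma \ref{lem:MP}.
\end{proof}

\section{Rate-optimal estimation by a separated modification}

It remains to show that the term $d\sqrt p/n$ belongs to the estimator and not to the model, for every $d$. We use stochastic gradient steps on the column-wise quadratic loss of \citet{LiuLuo}, followed by FSPD.

Put $h=\lceil2\kappa^2\log(np)\rceil$. Take disjoint batches of sizes $n_j=\lfloor\frac n4\{h^{-1}+(h-j+1)^{-2}\}\rfloor$, $1\le j\le h$, with sample covariance matrices $S^{(j)}$. Starting from $K_0=0$, define
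\[
K_j=K_{j-1}-\kappa^{-1}P_G(S^{(j)}K_{j-1}-I),\qquad
\Oh^{\rm sep}=\Phi\big((K_h+K_h^\top)/2\big),
\]
with cut-point $\epsilon=1/(2\kappa)$. The estimator is PD and supported on $G$. It needs only matrix products and one smallest eigenvalue.

\begin{theorem}\label{thm:sep}
If $n\ge C(d+\log p)\log(np)$, then for every $d$-sparse $G$ and $\Omega\in\mathcal C(G,\kappa)$,
\[
\E\|\Oh^{\rm sep}-\Omega\|_2\le C\sqrt{(d+\log p)/n}.
\]
\end{theorem}
\begin{proof}
Let $\mathcal V$ be the space of all matrices supported on $G$, symmetric or not. The first bound in \eqref{W} also holds on $\mathcal V$, by symmetric dilation. On this space, $\mathcal A(M)=M-\kappa^{-1}P_G(\Sigma M)$ has norm at most $\vartheta=1-\kappa^{-2}$, and
\[
K_j-\Omega=\mathcal A(K_{j-1}-\Omega)-Y_j,\qquad Y_j=\kappa^{-1}P_G\{(S^{(j)}-\Sigma)K_{j-1}\}.
\]
Condition on $K=K_{j-1}$ and let $X$ denote the $j$th batch. As in Lemma \ref{lem:fluct}, the derivative of $X\mapsto P_G(X^\top XK)$ has norm at most
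\[
\max_i\|(XK)_{N_i}\|_2+\|K\|_2\max_i\|X_{N_i}\|_2,
\]
whose mean is at most $C\sqrt{n_j}\|K\|_2$. Apply Lemma \ref{lem:MP} to the centered matrix $\mathcal A^sY_j$. This gives
\[
\E\|\mathcal A^sY_j\|_2\le\vartheta^s\eta_j\,\E\|K_{j-1}\|_2,\qquad\eta_j=C\sqrt{(d+\log p)/n_j}.
\]
Hence $e_j=\E\|K_j-\Omega\|_2$ is at most
\[
u_j=\vartheta^j\kappa\sqrt p+\sum_{i=1}^j\vartheta^{j-i}\eta_i(\kappa+e_{i-1}),
\]
and $u_j\le(\vartheta+\eta_j)u_{j-1}+\kappa\eta_j$. The batch sizes ensure that $\eta_j\le(1-\vartheta)/2$ and $\eta_j\le C(h-j+1)\sqrt{(d+\log p)/n}$. Since $\{(1+\vartheta)/2\}^h\le1/(np)$, the recursion yields $u_h\le C\sqrt{(d+\log p)/n}$. Symmetrization does not increase the error, and \eqref{fspd} finishes the proof.
\end{proof}

This is the minimax rate for the worst $d$-sparse graph, by the classical lower bounds for a full $d\times d$ block and for diagonal matrices \citep[see][]{CRZ}.

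\section{Concluding remarks}

Separating PDness from estimation can change the required sample size by a power of the dimension. When $d$ is a power of $p$, the MLE is uniformly consistent only for $n\gg d\sqrt p$, and by \eqref{rate} it attains the rate $\sqrt{d/n}\to0$ only for $n\gtrsim dp$. The separated estimator attains that rate once $n\gtrsim d\log(np)$.

The lower bound is a worst-case statement, and Theorem \ref{thm:upper} shows that the MLE is safe on lattices. We have not optimized constants, and our $d_0$ is very large. For fixed $d$, the critical exponent of $p$ is determined only up to the constant in $1/2-\Theta(1/\log d)$. The smallest degree at which the MLE can fail remains open.

Our proofs use the Markov property and the convexity of \eqref{mle}. Neither is available when the zeros are imposed on the covariance matrix, and we do not know the corresponding threshold for the MLE in that model.

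\end{document}
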